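# Discrete Symmetry Slippage in Tame Networks: Closure, Classification, and Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

An architecture exhibits *symmetry slippage* when it obeys transformations that were not prescribed. Hume, Bamberger, and Bronstein showed that analytic networks can slip from a group to its Zariski closure, and repaired their examples by appending sign features. We determine how far such repairs can go for discrete matrix groups. We allow any finite network of o-minimal operations (such as ReLU, sign, softmax, and division) and periodic operations (such as sine and fractional part), and we count symmetries that hold almost everywhere. Our main result is that if periodic operations are never nested and the realized group of linear symmetries is discrete, then that group is virtually abelian. Consequently, such a network that is invariant under the unit-cell changes $\mathrm{SL}(n,\mathbb Z)$ is invariant under all of $\mathrm{SL}(n,\mathbb R)$. The bound is sharp. For a discrete $\Gamma\le \mathrm{GL}(n,\mathbb R)$ acting on $n\times n$ matrices, the nesting depth needed to realize exactly $\Gamma$ within $\mathrm{GL}(n,\mathbb R)$ is $0$, $1$, or $2$ according as $\Gamma$ is finite, infinite and virtually abelian, or neither. The general depth-two construction uses an analytic activation tailored to $\Gamma$.

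## 1 Introduction

Equivariant learning aims to build an architecture $\mathscr A$ whose realized transformation law $\operatorname{Sym}\mathscr A$ equals a prescribed law $\mathrm A$. Hume et al. (2026) study how unwanted symmetries enter $\operatorname{Sym}\mathscr A$. One of their mechanisms is *Zariski group-closure*: a polynomial or analytic map that is equivariant under a linear group is equivariant under its Zariski closure. Their remedy is to append a feature, called a *grippage encoding* (GE), that disobeys the unwanted transformations. They note that GEs carry no guarantee of reaching $\operatorname{Sym}\mathscr A=\mathrm A$.

In their examples of Zariski closure, the prescribed group has finite index in its closure, and a few signs restore the lost information. This suggests that the phenomenon is an artifact of analyticity, which a non-analytic feature can always remove. Infinite discrete groups put that suggestion to the test. The group $\mathrm{SL}(n,\mathbb Z)$, which changes the unit cell of a crystal, has Zariski closure $\mathrm{SL}(n,\mathbb R)$. Slippage here erases everything about the cell except its determinant.

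We show that this slippage survives every finite feature built from tame operations and one layer of periodic operations. The feature may be discontinuous and may have any size. The periodic layer may be preceded and followed by arbitrary tame computation. We also identify what does suffice, namely a second periodic layer fed by the first.

Our contributions, for finite networks and symmetries holding almost everywhere, are:

- **(Closure)** For Zariski-dense subgroups of simple groups, we extend group-closure, up to connected components, to all tame networks with one periodic layer (Theorem 2). For arbitrary linear groups, we extend it in the same sense to networks mixing ReLUs with analytic nodes (Proposition 3).
- **(Classification)** With one periodic layer, every discrete realized law is virtually abelian (Theorem 4). For matrix inputs, we determine the least number of periodic layers for every discrete linear group (Theorem 6).
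- **(Corrections)** In that setting, we construct GEs that attain the prescribed law exactly with the least possible number of periodic layers (Proposition 5).

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Background and Motivation

**Transformation Laws.** An architecture $\mathscr A$ is a fixed finite computation graph realizing maps $f^\theta:X\to Y$ between finite-dimensional real vector spaces. Fix a Zariski-closed ambient group $J\le \mathrm{GL}(X)\times\mathrm{GL}(Y)$ and put
$$\operatorname{Sym}\mathscr A=\{(\sigma,\tau)\in J: \text{for every }\theta,\ f^\theta\sigma=\tau f^\theta\text{ almost everywhere}\}.$$
We say $\mathscr A$ *obeys* $\mathrm A$ if $\mathrm A\le\operatorname{Sym}\mathscr A$. For continuous networks this is the definition of Hume et al. We write $G_0$ for the identity component of a Lie group $G$. A group is *virtually abelian* if it has an abelian subgroup of finite index.

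**Tame and Periodic Nodes.** Fix any o-minimal structure containing $\mathbb R_{\mathrm{an,exp}}$, the real field with $\exp$ and the restrictions of analytic functions to compact boxes (van den Dries and Miller, 1994). Call a set or map *tame* if it is definable in this structure, with real parameters. Tame maps include arithmetic, $\exp$, $\log$, $\arccos$, ReLU, sign, sorting, softmax, and matrix inversion. GELU is tame in the Pfaffian closure (Speissegger, 1999).

Write $\operatorname{fr}(u)=u-\lfloor u\rfloor$, applied coordinatewise. A node is *periodic* if it computes $P(\operatorname{fr}u)$ for a tame $P$. Sine, cosine, and rounding each cost one periodic node.

**Definition 1.** An architecture whose nodes are tame or periodic has *periodic depth* $d$ if $d$ is the largest number of periodic nodes on a directed path.

Periodic depth at most one means that every realized map has the form
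$$f(x)=F\big(x,\operatorname{fr}T(x)\big),\qquad F\text{ and }T:X\to\mathbb R^m\text{ tame}.\tag{1}$$
This covers MLPs and fixed-size transformers with a layer of Fourier features (Tancik et al., 2020), together with the sign GEs of Hume et al.

Null sets must be ignored for the question to be meaningful. The indicator of the integer matrices has the form (1), and its pointwise symmetry group in $\mathrm{GL}(n,\mathbb R)$ is $\mathrm{GL}(n,\mathbb Z)$. Yet it vanishes on almost every input.

## 3 Creating Discrete Slippage

Our first result removes analyticity from Zariski group-closure.

**Theorem 2.** *Let $G\le J$ be Zariski-closed with simple Lie algebra, and let $\mathrm A\le G$ be Zariski-dense. Every architecture of periodic depth at most one that obeys $\mathrm A$ also obeys $G_0$.*

The theorem applies equally after a GE has been appended. If the augmented architecture still obeys $\mathrm A$ and has periodic depth at most one, then the GE removes no element of $G_0$.

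Networks with nested sines (Sitzmann et al., 2020) have larger periodic depth. They still slip if ReLU is their only non-analytic operation.

**Proposition 3.** *Suppose every node of $\mathscr A$ is a ReLU or is real-analytic on its whole input space. If $\mathscr A$ obeys a law with Zariski closure $G$, then it obeys $G_0$.*

This extends Proposition 4 of Hume et al. to ReLU networks. One cannot replace $G_0$ by $G$, since ReLU commutes with positive scalings but not with negation.

## 4 Constraining the Realized Law

Theorem 2 follows from our main result, which needs no assumption of density or simplicity.

**Theorem 4.** *Suppose $\mathscr A$ has periodic depth at most one and $\operatorname{Sym}\mathscr A$ is discrete. Then $\operatorname{Sym}\mathscr A$ is virtually abelian. If the periodic depth is zero, it is finite.*

The second statement is a routine consequence of o-minimality. For the first, we follow the phases $T$ of (1) along long words $a^{t_1}b^{t_2}a^{t_3}\cdots$ in two symmetries. Some phases oscillate ever faster in the input, so a symmetric network cannot use them. The others are asymptotically linear in the exponents $t_i$. Once there are more exponents than phases, we can vary the exponents while these phases stay almost still. The network cannot detect this motion, although noncommutativity carries the word far from where it began.

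Theorem 4 also excludes groups far from the simple case. For example, the integer Heisenberg group is nilpotent but is never the discrete realized law of such an architecture.

## 5 Correcting Discrete Slippage

### 5.1 Exact Grippage Encodings

In this subsection $X=\mathbb R^{n\times n}$, and $J=\mathrm{GL}(n,\mathbb R)$ acts by left multiplication on inputs and trivially on outputs.

**Proposition 5.** *For every discrete $\Gamma\le \mathrm{GL}(n,\mathbb R)$ there is a feature $c$, invariant under $\Gamma$ at every input, with $\operatorname{Sym}c=\Gamma$. It can be chosen with periodic depth:*

1. *zero, if $\Gamma$ is finite;*
2. *at most one, if $\Gamma$ is virtually abelian;*
3. *at most two in general, using one restricted analytic activation that depends on $\Gamma$. If $\Gamma\le\mathrm{GL}(n,\mathbb Z)$, one real weight can replace that activation.*

Appending $c$ to a $\Gamma$-invariant architecture, just before a trainable affine readout, makes its realized law exactly $\Gamma$. Combining Proposition 5 with Theorem 4 gives the classification.

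**Theorem 6.** *Let $\Gamma\le\mathrm{GL}(n,\mathbb R)$ be discrete. In the setting above, the least periodic depth of an architecture with $\operatorname{Sym}\mathscr A=\Gamma$ is*
$$\begin{cases}0&\text{if $\Gamma$ is finite,}\\ 1&\text{if $\Gamma$ is infinite and virtually abelian,}\\ 2&\text{otherwise.}\end{cases}$$

### 5.2 Case Studies

**Case Study 1: Unit Cells in Crystal Learning.** Let the rows of $x\in\mathbb R^{n\times n}$ be a basis of a lattice, with $n\ge2$. Predictions should be unchanged under $x\mapsto\gamma x$ for $\gamma\in\mathrm{SL}(n,\mathbb Z)$ (Klipfel et al., 2023). By Theorem 2 and Fubini's theorem, an invariant network of periodic depth at most one is almost everywhere a function of $\det x$. It therefore cannot compute the length of the shortest lattice vector. Methods that first search for short lattice vectors (Yan et al., 2024) escape the theorem, because that search is not a fixed finite graph.

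**Case Study 2: Euclidean and Hyperbolic Tilings.** Crystallographic groups are virtually abelian, and their invariant functions admit Fourier expansions (Adams and Orbanz, 2023). A lattice in the Lorentz group $\mathrm{SO}^+(1,d)$, $d\ge2$, is instead Zariski-dense, by Borel's density theorem. Extend a function on hyperbolic space homogeneously to the future cone, and by zero elsewhere. Theorem 2 then shows that every lattice-invariant function of periodic depth at most one on hyperbolic space is constant almost everywhere. No finite choice of tame phases gives nonconstant invariant Fourier features for such a tiling.

## 6 Discussion

Zariski group-closure is more robust than its finite-index examples suggest. For discrete groups acting on matrices, the possibility of exact repair is governed by the nesting of periodic operations, and additional tame width or depth cannot substitute for it.

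Our results concern exact symmetry on the whole input space. They do not rule out good approximation on a bounded set of cells. The depth-two construction uses unbounded precision, so it establishes sharpness without giving a practical method. We leave open whether $\mathrm{SL}(n,\mathbb Z)$ can be realized using only semialgebraic nodes and rounding, nested to any finite depth.

## References

- R. P. Adams and P. Orbanz. Representing and learning functions invariant under crystallographic groups. arXiv:2306.05261, 2023.
- S. Almagor, D. Chistikov, J. Ouaknine, and J. Worrell. O-minimal invariants for discrete-time dynamical systems. arXiv:1802.09263, 2018.
- V. Bergelson and A. Leibman. Distribution of values of bounded generalized polynomials. *Acta Math.*, 2007.
- A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- M. Boshernitzan. Uniform distribution and Hardy fields. *J. Anal. Math.*, 1994.
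- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.
- P. Hieronymi, E. Walsberg, and S. Xu. Expansions of the real field by discrete subgroups of $\mathrm{Gl}_n(\mathbb C)$. arXiv:1809.02273, 2018.
- J. Hume, J. Bamberger, and M. M. Bronstein. Symmetry slippage in equivariant ML: Creation, computation, and corrections. arXiv:2611.36912, 2026.
- Z. Jia. Non-commutative Lie-algebraic state-space models. arXiv:2610.00329, 2026.
- A. Klipfel et al. Unified model for crystalline material generation. arXiv:2306.04510, 2023.
- Y. Mansour, B. Schieber, and P. Tiwari. A lower bound for integer greatest common divisor computations. *J. ACM*, 1991.
- D. W. Morris. *Ratner's Theorems on Unipotent Flows*. Chicago, 2005.
- Y. Peterzil and S. Starchenko. Algebraic and o-minimal flows on complex and real tori. *Adv. Math.*, 2018.
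- Z. Shen, H. Yang, and S. Zhang. Neural network approximation: Three hidden layers are enough. *Neural Networks*, 2021.
- V. Sitzmann et al. Implicit neural representations with periodic activation functions. *NeurIPS*, 2020.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.
- M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*, 2020.
- J. Tits. Free subgroups in linear groups. *J. Algebra*, 1972.
- K. Yan et al. Complete and efficient graph transformers for crystal material property prediction. arXiv:2403.11857, 2024.
- D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

## A Related Work

**Group-Closure and Definability.** The closest work in learning is Hume et al. (2026), whose Taylor-coefficient argument we reuse in Proposition 3. That argument does not apply to (1), which need not be continuous. The closest result in logic is due to Hieronymi et al. (2018): adding a discrete linear group that is not virtually abelian to the real field defines $\mathbb Z$. A single sine already defines $\mathbb Z$, so definability of $\mathbb Z$ cannot distinguish periodic depth one from depth two.

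**Nested Rounding.** Bergelson and Leibman (2007) relate nested floors of polynomials to nilmanifolds. Mansour et al. (1991) show that a bounded number of rational operations and floors cannot compute the gcd. These works allow arbitrary nesting but restrict the other operations. Theorem 4 restricts nesting but allows all o-minimal operations.

**Techniques.** Lemma 7 is a standard consequence of o-minimality. Lemma 8 is in the spirit of Boshernitzan (1994) and Peterzil and Starchenko (2018). Almagor et al. (2018) combine o-minimality with recurrence of the rotational part of a matrix, and Jia (2026) also chooses recurrent exponents in descending order. Our depth-two construction adapts the cell-indexing and lookup scheme of Shen et al. (2021) and Yarotsky (2021) from approximation on a cube to exact computation on a noncompact group.

## B Proofs of Results

### B.1 Preliminaries

We use the following facts (van den Dries, 1998).

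- First-order definitions preserve tameness, and tame subsets of $\mathbb R$ are finite unions of points and intervals. Countable tame sets are finite.
- A tame set with empty interior is null and nowhere dense. A tame map is $C^2$ outside a closed set of this kind.
- Elements of a tame family of nonempty sets can be chosen tamely, as can representatives of a tame equivalence relation.

Every $a\in\mathrm{GL}(X)$ has a unique *real Jordan decomposition* $a=\kappa_a\exp\xi_a$. Here $\kappa_a$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one, $\xi_a$ has real eigenvalues, and the two commute. Both are real polynomials in $a$. Every Zariski-closed group containing $a$ contains $\kappa_a$ and all $\exp(t\xi_a)$ (Morris, 2005, §4.3). The map $t\mapsto\exp(t\xi_a)$ is tame.

**Reduction to Invariant Maps.** Replace $f:X\to Y$ by $(x,y^*)\mapsto y^*(f(x))$ on $X\oplus Y^*$. This turns equivariance into invariance and preserves each of our classes of networks. So we take $J\le\mathrm{GL}(X)$ and $\operatorname{Sym}f=\{g\in J:fg=f\text{ a.e.}\}$.

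A map of the form (1) is tame on every ball where $T$ is bounded. Hence it is continuous almost everywhere. It follows that $\operatorname{Sym}f$ is closed, because $g_k\to g$ implies $f(g_kx)\to f(gx)$ for almost every $x$.

Below, a *box* is a nonempty product of bounded open intervals, and $|\cdot|$ is the maximum norm.

**Lemma 7.** *Let $(A_p)$ be a tame family of subsets of a box $B$. There is a finite collection of boxes in $B$ such that, for each $p$, one of them is contained in $A_p$ or disjoint from it.*

*Proof.* Let $\rho(p)>0$ be the supremum of the radii of balls in $B$ that are contained in $A_p$ or disjoint from it. If $\inf\rho>0$, the boxes of a fine grid suffice.

Otherwise choose $p(s)$ tamely with $\rho(p(s))<s$ for $s\in(0,1)$. For each $x$, there is a largest $s(x)\in(0,1]$ such that the truth of $x\in A_{p(s)}$ is constant for $0<s<s(x)$. On some ball, this truth value is constant and $s(x)$ is bounded away from zero. Then $\rho(p(s))$ is at least the radius of that ball for all small $s$, a contradiction. ∎

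**Iterated Limits.** A property of $t\in\mathbb R^r$ holds *eventually* if it holds for all large $t_r$, for all $t_{r-1}$ large in terms of $t_r$, and so on down to $t_1$. This notion respects finite conjunctions and translations of $t$.

By induction on $r$, a tame property either holds eventually or fails eventually. Thus a tame function of $t$ has a limit in $[-\infty,\infty]$ in this sense. The limit depends tamely on any further parameters. Lemma 7 also gives:

> **(B)** A tame property of $(t,x)$, with $x$ in a box, eventually holds throughout some fixed sub-box or eventually fails throughout one. If the property has further parameters, the sub-box can be taken from a finite collection independent of them.

**Lemma 8 (Slow and fast phases).** *Let $U$ be a box and let $\Phi:\mathbb R^r\times U\to\mathbb R^m$ be tame. After shrinking $U$ and multiplying $\Phi$ by a matrix in $\mathrm{GL}(m,\mathbb Z)$, we can write $\Phi=(\Phi^{\rm s},\Phi^{\rm f})$ so that:*

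1. *for some constant $C$, eventually $|\Phi^{\rm s}(t,x)-\Phi^{\rm s}(t,x')|\le C$ for all $x,x'\in U$;*
2. *for every box $U'\times Q\subset U\times(0,1)^{\dim\Phi^{\rm f}}$, some tame eventual condition on $t$ ensures that $\{x\in U':\operatorname{fr}\Phi^{\rm f}(t,x)\in Q\}$ has positive measure.*

*Proof.* Call $k\in\mathbb Z^m$ *slow* on a box if the oscillation of $k\cdot\Phi(t,\cdot)$ there is eventually bounded by a constant. Slow vectors form a subgroup with torsion-free quotient, which can only grow as the box shrinks. Shrink $U$ until its rank is maximal. The subgroup is then the same on every sub-box. Extending a basis of it to a basis of $\mathbb Z^m$ gives the splitting and (1).

Let $\varphi_t=k\cdot\Phi^{\rm f}(t,\cdot)$ for a nonzero integer vector $k$, and start with any sub-box. By (B), shrink it so that $\varphi_t$ is eventually $C^2$ there. For a coordinate $\nu$, apply (B) to $|\partial_\nu\varphi_t|\le M$, with $M$ as a parameter. There are two cases.

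- For some $M$, the inequality eventually holds throughout a sub-box. We pass to that box and try the next coordinate.
- One box of the finite collection witnesses failure for arbitrarily large $M$. Then $\inf|\partial_\nu\varphi_t|\to\infty$ on that box.

The first case cannot occur for every coordinate, since $\varphi_t$ would then have bounded oscillation. So we reach the second. By (B), we may also assume that $\partial_\nu^2\varphi_t$ eventually does not change sign on the box. Van der Corput's estimate states that $|\int e^{2\pi i\varphi}|\le1/\inf|\varphi'|$ on any interval where $\varphi'$ is monotone. Hence $\int e^{2\pi i\varphi_t}\to0$ on this box and all its sub-boxes.

For (2), choose a real trigonometric polynomial $p$ of mean one that is nonpositive on the torus outside $Q$. Shrink $U'$ as above for each of its nonzero frequencies in turn. Require the smoothness and sign conditions, and require all the infima to exceed a sufficiently large constant. This is a tame eventual condition, and it gives $\int_{U'}p(\Phi^{\rm f}(t,x))\,dx>0$. ∎

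### B.2 Proofs from Section 4

**Proposition 9.** *If $f$ has the form (1) and $\Gamma=\operatorname{Sym}f$ is discrete, then $[\xi_a,\xi_b]=0$ for all $a,b\in\Gamma$.*

*Proof.* Suppose $[\xi_a,\xi_b]\ne0$.

*Step 1: Finitely many tests.* Let $N$ be a small open ball about the identity in $J$, with compact closure meeting $\Gamma$ only in the identity. For $h\in\partial N$, we have $fh\ne f$ on a set of positive measure. So there is an $x$ such that $f$ is continuous at $x$ and $hx$, and $f(hx)\ne f(x)$.

Take an open ball $I$ about $f(x)$ whose closure omits $f(hx)$. For a small box $U\ni x$, we have $f(gU)\subset I$ for $g$ near the identity, and $f(gU)\cap I=\emptyset$ for $g$ near $h$. Compactness of $\partial N$ gives pairs $(U_j,I_j)$, $1\le j\le q$, and an identity neighborhood $N_0\subset N$ such that:

- **(T1)** If $g\in\Gamma N_0$, then for every $j$, $f(gx)\in I_j$ for almost all $x\in U_j$.
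- **(T2)** If $g\in\Gamma\,\partial N$, then for some $j$, $f(gx)\notin I_j$ for almost all $x\in U_j$.

Both statements survive shrinking the $U_j$.

*Step 2: A long word.* Put $r=mq+2$. Choose $a_1,\dots,a_r$ alternately from $\{a^{\pm1}\}$ and $\{b^{\pm1}\}$, and write $a_i=\kappa_i\exp\xi_i$. The matrix function
$$s\mapsto\exp(-s\xi_{i+1})\,\xi_i\exp(s\xi_{i+1})$$
is nonconstant. Its entries are combinations of terms $s^ke^{\mu s}$ with $\mu$ real, so its norm tends to infinity in at least one direction. Choose the signs successively so that this happens as $s\to+\infty$. Define the tame map
$$w(t)=\exp(t_1\xi_1)\cdots\exp(t_r\xi_r)\in J.$$
We claim that for every nonzero $\Delta\in\mathbb R^r$ with $\Delta_r=0$,
$$w(t)^{-1}w(t+\Delta)\notin N^{-1}N\quad\text{eventually}.\tag{2}$$
Let $i<r$ be the first index with $\Delta_i\neq0$. The matrix in (2) equals
$$v_1\,\exp(-t_{i+1}\xi_{i+1})\exp(\Delta_i\xi_i)\exp(t_{i+1}\xi_{i+1})\,v_2,$$
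where $v_1,v_2$ are invertible and independent of $t_1,\dots,t_{i+1}$. Since $\xi_i$ is a polynomial in $\exp(\Delta_i\xi_i)$, this matrix has norm tending to infinity with $t_{i+1}$. This proves (2).

*Step 3: Slow phases have constant slopes.* Apply Lemma 8 to $T(w(t)x)$ on each $U_j$, with a common constant $C$. An integral change of basis acts tamely on fractional parts. So there are tame $F_j$ with
$$f(w(t)x)=F_j\big(w(t)x,\operatorname{fr}\Phi_j^{\rm s}(t,x),\operatorname{fr}\Phi_j^{\rm f}(t,x)\big)\qquad(x\in U_j).$$
Fix $x_j\in U_j$ and put $\Theta(t)=(\Phi_j^{\rm s}(t,x_j))_j\in\mathbb R^\ell$, where $\ell\le mq$.

Fix $i$, and split $t$ into $t'=(t_1,\dots,t_i)$ and $t''=(t_{i+1},\dots,t_r)$. We claim there is $L_i\in\mathbb R^\ell$ such that, eventually in $t''$,
$$\lim_{t'}\big[\Theta(t+s\mathbf e_i)-\Theta(t)\big]=sL_i\quad\text{for every }s\in\mathbb Z.\tag{3}$$
By translation invariance it suffices to treat $s=1$. Write $w(t)=u(t')v(t'')$. A coordinate of $\Theta$ has the form $\psi(w(t)x_j)$, where $\psi$ is an integer combination of coordinates of $T$. Define the tame function
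$$\lambda(y)=\lim_{t'}\big[\psi(u(t'+\mathbf e_i)y)-\psi(u(t')y)\big]\in[-\infty,\infty].$$
By Lemma 8(1), the following holds eventually in $t''$: on the open set $W=v(t'')U_j$, the oscillation of $\psi(u(t')\,\cdot)$ is at most $C$, eventually in $t'$. Fix such a $t''$.

For $y,y'\in W$, the difference $\psi(u(t')y)-\psi(u(t')y')$ has a finite limit. Its increment under $t'\mapsto t'+\mathbf e_i$ therefore tends to zero, so $\lambda(y)=\lambda(y')$.

Next choose $y\in W$ and an integer $p\geq1$ with $\exp(\xi_i/p)y\in W$. Shifting $t'$ by $\mathbf e_i/p$ eventually changes $\psi(u(t')y)$ by at most $C$. Summing $p$ shifts gives $|\lambda(y)|\le pC$.

Thus $\lambda$ is finite and constant on $W$. The values of $\lambda$ whose fibers have interior form a countable tame set, which is finite. So $\lambda(v(t'')x_j)$ is eventually constant in $t''$, proving (3).

Let $L$ have columns $L_1,\dots,L_r$. Since $r-1>\ell$, we can fix
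$$\Delta\ne0\quad\text{with}\quad\Delta_r=0,\quad L\Delta=0.$$

*Step 4: A tame substitute for the tests.* For $z=(z_j)_j\in\mathbb R^\ell$, let $A_j(t,z)$ be the set of $(x,u)\in U_j\times(0,1)^{\dim\Phi_j^{\rm f}}$ satisfying
$$|\Phi_j^{\rm s}(t,x)-z_j|\le C+2r+1,\qquad F_j\big(w(t)x,\operatorname{fr}(\Phi_j^{\rm s}(t,x)-z_j),u\big)\in I_j.$$
This family is tame, because the argument of $\operatorname{fr}$ is bounded. Let $\mathcal B_j$ be its finite collection from Lemma 7.

Let $D$ be a tame set, eventually containing $t$, on which (2) and Lemma 8(1) hold, and on which Lemma 8(2) holds for every box in every $\mathcal B_j$. Define the tame set
$$E=\{(t,z):t\in D,\text{ and each }A_j(t,z)\text{ contains a box of }\mathcal B_j\}.$$
For integral $z$ we have:

- **(E1)** If $t\in D$, $|\Theta(t)-z|\le2r+1$, and $w(t)\in\Gamma N_0$, then $(t,z)\in E$.
- **(E2)** If $(t,z)\in E$, then $w(t)\notin\Gamma\,\partial N$.

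Indeed, subtracting $z_j$ does not change fractional parts. For $t\in D$, the point $(x,\operatorname{fr}\Phi_j^{\rm f}(t,x))$ lies in each box of $\mathcal B_j$ for a set of $x$ of positive measure. Under the hypotheses of (E1), (T1) shows that no such box is disjoint from $A_j(t,z)$, so one is contained in it. Conversely, a contained box gives $f(w(t)x)\in I_j$ on a set of positive measure. If this holds for all $j$, then (T2) gives (E2).

*Step 5: Points satisfying (E1) in every box of a grid.* Let $K_i\le J\times(\mathbb R/\mathbb Z)^\ell$ be the closure of the cyclic group generated by $(\kappa_i,L_i)$. It is compact. Let $V_i\subset\mathbb R^\ell$ be the Lie algebra of its projection to the torus, and put $d_i=\dim V_i$.

Take as parameters $\tau\in\mathbb R^r$, $z_0\in\mathbb R^\ell$, numbers $R_i>0$, and linear maps $\eta_i:\mathbb R^{d_i}\to V_i$. On the box $\prod_i\big((0,1)\times(-1,1)^{d_i}\big)$, consider
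$$(\alpha_i,\beta_i)_i\longmapsto(t,z)=\Big(\tau+s,\ z_0+Ls-\sum_i\eta_i\beta_i\Big),\qquad s_i=R_i\alpha_i.\tag{4}$$
The preimages of $E$ form a tame family. Lemma 7 gives a finite collection $\mathcal B$ of boxes $\prod_i(P_i\times Q_i)$, *independent of the parameters*.

Fix a symmetric identity neighborhood $N_1$ with $N_1^r\subset N_0$. For $i=r,r-1,\dots,1$, we now choose $\eta_i$, $R_i$, $\tau_i$, and a finite set $S_i$ of positive integers.

1. There are finitely many tails $t''=(\tau_l+s_l)_{l>i}$ with $s_l\in S_l$. Choose an open identity neighborhood $O_i$ such that $v^{-1}O_iO_iv\subset N_1$ for all the corresponding $v=\prod_{l>i}\exp(t_l\xi_l)$.
2. The projection of $K_i$ onto its image in the torus is open. So we can choose an isomorphism $\eta_i$ small enough that each $\eta_i\beta$, for $|\beta|<1$, has norm at most one and lifts to a point of $K_i$ with first coordinate in $O_i$.
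3. For each $Q_i$, consider the integers $s_i$ satisfying
$$\kappa_i^{s_i}\in O_i,\qquad s_iL_i\in\eta_iQ_i+\mathbb Z^\ell.\tag{5}$$
These are the visits of a minimal rotation of $K_i$ to a nonempty open set, so they have bounded gaps. Choose $R_i$ so that, for every box of $\mathcal B$, the interval $R_iP_i$ contains such an integer at distance more than $|\Delta_i|$ from its ends. Let $S_i$ contain one for each box.
4. Choose a large integer $\tau_i$ with $\kappa_i^{\tau_i}\in O_i$.

We take the $\tau_i$ so large that, for all $s\in\prod_iS_i$, we have $\tau+s\in D$ and
$$\big|\Theta(\tau_1,\dots,\tau_{i-1},\tau_i+s_i,t'')-\Theta(\tau_1,\dots,\tau_i,t'')-s_iL_i\big|\le1\tag{6}$$
for every $i$, where $t''=(\tau_l+s_l)_{l>i}$.

These choices are not circular. Membership in $D$ and the conditions on tails needed for (3) are eventual conditions known from the outset. Once $S_i$ and the tails are chosen, (3) makes (6) an eventual condition on $(\tau_1,\dots,\tau_i)$. So each $\tau_i$ need only exceed finitely many thresholds, all determined before it is chosen.

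Finally put $z_0=\lfloor\Theta(\tau)\rfloor$. By (5), every box of $\mathcal B$ contains a point, with $s_i\in S_i$ the integer chosen for that box, whose image $(t,z)$ under (4) is integral. Summing (6) gives $|\Theta(t)-\Theta(\tau)-Ls|\le r$, and hence $|\Theta(t)-z|\le2r+1$. Moreover,
$$\gamma:=a_1^{t_1}\cdots a_r^{t_r}=w(t)\,h_1\cdots h_r,\qquad h_i=v_i^{-1}\kappa_i^{t_i}v_i\in N_1,$$
where $v_i=\prod_{l>i}\exp(t_l\xi_l)$. Thus $w(t)\in\gamma N_0$, and (E1) gives $(t,z)\in E$.

*Step 6: The contradiction.* Every box of $\mathcal B$ meets the preimage of $E$. By Lemma 7, one is therefore contained in it. Take the point of that box constructed in Step 5.

For $0\le\varepsilon\le1$, replacing $s$ by $s+\varepsilon\Delta$ keeps the point in the box. It also leaves $z$ unchanged, because $L\Delta=0$. Hence $(t+\varepsilon\Delta,z)\in E$ throughout. By (E2), the path $w(t+\varepsilon\Delta)$ avoids $\gamma\,\partial N$. It starts in $\gamma N$, so it ends there. Thus $w(t)^{-1}w(t+\Delta)\in N^{-1}N$, although (2) holds on $D$. ∎

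**Lemma 10.** *If $\Gamma\le\mathrm{GL}(X)$ is discrete and the matrices $\xi_\gamma$, $\gamma\in\Gamma$, commute, then $\Gamma$ is virtually abelian.*

*Proof.* Passing to finite index, assume that the complex Zariski closure $\mathbf G$ of $\Gamma$ is connected. Every finite-index subgroup of $\Gamma$ is then Zariski-dense in $\mathbf G$. The span $\mathfrak a$ of the $\xi_\gamma$ is commutative and is normalized by $\Gamma$.

*Step 1: $\mathbf G$ is solvable.* Let $W$ be a composition factor of the real $\Gamma$-module $X$. The $\xi_\gamma$ act on $W$, commute, and have real eigenvalues, so they have a common eigenvector. The group $\Gamma$ permutes their finitely many joint eigenspaces. A finite-index subgroup preserves each one, and hence so does $\Gamma$. By irreducibility, every $\xi_\gamma$ is scalar on $W$.

It follows that the maps $\kappa_\gamma|_W=|\det(\gamma|_W)|^{-1/\dim W}\gamma|_W$ form an irreducible group with bounded traces. Its linear span is a simple algebra, so the trace form on that span is nondegenerate. Pairing with a basis drawn from the group shows that the group is bounded.

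Therefore $\Gamma$ lies in a closed block-triangular group whose diagonal blocks are positive multiples of elements of compact groups. This group is solvable-by-compact and hence amenable. So its discrete subgroup $\Gamma$ contains no nonabelian free group. A linear group in characteristic zero with this property is virtually solvable (Tits, 1972). Thus $\mathbf G$ is solvable.

*Step 2: $\Gamma$ is abelian.* By the Lie–Kolchin theorem, $[\Gamma,\Gamma]$ is unipotent. Its logarithms lie in $\mathfrak a$ and form a discrete additive group $\Lambda$. Each $\gamma$ acts on $\mathfrak a$ as $\kappa_\gamma$ does, so it acts on $\Lambda$ with bounded orbits, and hence with finite order.

Torsion subgroups of $\mathrm{GL}(k,\mathbb Z)$ are finite. So a finite-index subgroup of $\Gamma$ centralizes $[\Gamma,\Gamma]$, and by density $\Gamma$ does too. Thus $\mathbf G$ is nilpotent. In a connected nilpotent algebraic group, semisimple elements are central (Borel, 1991, §10.6). The $\kappa_\gamma$ are therefore central, and the $\exp\xi_\gamma$ commute by hypothesis. ∎

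*Proof of Theorem 4.* The closed groups $\operatorname{Sym}f^\theta$ have discrete intersection, so finitely many of their Lie algebras already intersect in zero. Concatenating the corresponding maps gives an $f$ of the form (1) such that $\operatorname{Sym}f$ is discrete and contains $\operatorname{Sym}\mathscr A$. Now apply Proposition 9 and Lemma 10.

At depth zero, $f$ is tame. Then $g\in\operatorname{Sym}f$ exactly when $g\in J$ and $\{x:f(gx)\ne f(x)\}$ has empty interior. So $\operatorname{Sym}f$ is tame and discrete, hence finite. ∎

### B.3 Proofs from Section 3

*Proof of Theorem 2.* Take $G$ as the ambient group. Then $S=\operatorname{Sym}\mathscr A$ is closed and contains $\mathrm A$. If $S$ were discrete, Theorem 4 would make $\mathrm A$ virtually abelian, and the Lie algebra of $G$ would be abelian. So the Lie algebra of $S$ is nonzero. It is normalized by $\mathrm A$, hence by $G$. By simplicity it is the whole Lie algebra of $G$, and $S\supset G_0$. ∎

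*Proof of Proposition 3.* Let $f$ be a realized map, reduced to the invariant case. It is continuous. Replacing each ReLU by the identity or by zero gives finitely many analytic maps. Let $f_1,\dots,f_p$ be the distinct ones that agree with $f$ on a nonempty open set. The closed sets $\{f=f_i\}$ cover a dense set, and hence cover the input space.

If $fg=f$, then $f_ig$ agrees with $f$ on an open set. It therefore agrees with some $f_j$ on a smaller open set, and hence everywhere. So the prescribed law permutes the $f_i$.

Comparing Taylor coefficients at zero shows that $f_ig=f_j$ is a Zariski-closed condition on $g$. Thus $G$ permutes the $f_i$, and $G_0$ fixes each of them. On a connected orbit $G_0x$, the continuous map $f$ takes only finitely many values, so it is constant. ∎

### B.4 Proofs from Section 5

*Proof of Proposition 5.* All our features are set to zero on singular matrices.

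*Parts 1 and 2.* We construct a feature that is invariant and separates the $\Gamma$-orbits of invertible matrices. Then $c(gx)=c(x)$ for even one invertible $x$ forces $g\in\Gamma$.

It suffices to construct such a feature $c_0$ for a finite-index subgroup $\Gamma_0$. Indeed, if $\Gamma=\bigsqcup_l\Gamma_0\gamma_l$, we take $c(x)$ to be the lexicographic minimum of the $c_0(\gamma_lx)$. For finite $\Gamma$, take $\Gamma_0$ trivial and $c_0(x)=x$.

Now let $\Gamma_0$ be abelian. The Jordan parts of its elements all commute, so $\gamma\mapsto\kappa_\gamma$ and $\gamma\mapsto\xi_\gamma$ are homomorphisms. The closure $K$ of the image of the first is compact. By discreteness, the second has finite kernel and discrete image. Passing to finite index again, we may assume that $\Gamma_0$ is generated by elements
$$a_i=\exp(Y_i)\exp(\xi_i),\qquad1\le i\le k,$$
where $Y_i\in\operatorname{Lie}K$ and the $\xi_i$ are linearly independent.

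The group $P=K\exp(\operatorname{span}\xi_i)$ is tame. Choose a tame representative $\sigma(x)$ of each coset $Px$, and write uniquely
$$x=\kappa(x)\exp\Big(\sum_iT_i(x)\xi_i\Big)\sigma(x),\qquad\kappa(x)\in K.$$
Put
$$c_0(x)=\Big(\sigma(x),\ \operatorname{fr}T(x),\ \kappa(x)\exp\big(-\textstyle\sum_iT_i(x)Y_i\big)\Big).$$
The entries of the last exponential are combinations of sines and cosines of linear forms in $T$. So $c_0$ has periodic depth at most one.

Multiplication by $a_i$ adds one to $T_i$ and multiplies $\kappa$ by $\exp Y_i$, which preserves $c_0$. Conversely, suppose $c_0(x)=c_0(x')$. After translating by $\Gamma_0$ we have $T(x)=T(x')$. The other two components then give $x=x'$.

*Part 3.* Let $\|\cdot\|$ be the Frobenius norm, and let $B=\{y:\|y-I\|\le\rho\}$. Choose $0<\rho\le1/2$ so small that $BBB^{-1}\cap\Gamma=\{I\}$. Put
$$\beta(y)=\max(0,\rho-\|y-I\|),\qquad c(x)=\sum_{\gamma\in\Gamma}\beta(\gamma^{-1}x).$$
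The sets $\gamma B$ are disjoint and locally finite in $\mathrm{GL}(n,\mathbb R)$. So $c$ is invariant and continuous there, and it takes the value $\rho$ exactly on $\Gamma$. If $cg=c$ almost everywhere, continuity gives $c(g)=c(I)$, so $g\in\Gamma$. It remains to compute $c$.

*The first periodic layer.* Define
$$M(x)=1+\|x^{-1}\|(n+\|x\|)/\rho,\qquad k(x)=\big(\lfloor M(x)\rfloor,\lfloor M(x)x\rfloor\big).$$
Suppose $k(x)=k(x')$, and write $M,M'$ for the two values. The identity
$$M'(x'-x)=(M'x'-Mx)+(M-M')x$$
gives $\|x'-x\|\le(n+\|x\|)/(M-1)$. Hence $x'\in xB$.

By the choice of $\rho$, each fiber of $k$ therefore meets $\gamma B$ for at most one $\gamma$. Call it $\gamma_k$, taking $\gamma_k=I$ if there is none. Then $c(x)=\beta(\gamma_{k(x)}^{-1}x)$.

Using a pairing function, tamely encode $k$ and a matrix position as a positive integer $j$. Use a tame bijection $\mathbb R\to(0,1)$ to encode the corresponding entry of $\gamma_k$ as $y_j$, and put $y_j=0$ for unused indices. It remains to compute $j\mapsto y_j$ with one further periodic layer.

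*The second periodic layer.* Put
$$\chi(s)=\sum_{j\ge1}b_j\prod_{l=1}^{j-1}(s-1/l).$$
At $s=1/j$, all terms after the $j$th vanish, and the $j$th product has absolute value $j^{-(j-1)}$. So we can successively choose $|b_j|\le j^{-(j+1)}$ such that
$$\operatorname{fr}\big(j^{2j}\chi(1/j)\big)=y_j.$$
The $j$th term is bounded by $j^{-(j+1)}(|s|+1)^{j-1}$, so $\chi$ is entire. Its restriction to $[0,1]$ is therefore tame. This proves the general case.

*Integer groups.* We have $\|\gamma_k\|\le2(\|k\|+n)$. So we can choose the encoding with $j\ge3$ and with $j$ larger than the absolute value of the entry it indexes. Let $y_j$ now be that integer entry plus $j$, and zero for unused indices. Then $0\le y_j<2^{2j-2}$. With the single weight $\omega=\sum_jy_j2^{-j^2}$,
$$y_j=\lfloor2^{j^2}\omega\rfloor-2^{2j-1}\lfloor2^{(j-1)^2}\omega\rfloor,$$
which again uses one periodic layer. ∎

*Proof of Theorem 6.* Theorem 4 gives the lower bounds, and Proposition 5 gives the matching upper bounds. ∎
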